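# The Other Side of the Story: How Many Rejected Applicants Must a Learner Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender observes repayment only on approved loans, but it does see the applications it turns down. The deterministic learners of Jiang, Jiang and Pacchiano discard those applications. We determine what this costs. Consider $T$ adaptively chosen batches of $N$ applicants and a $d$-dimensional generalized linear model whose link has slope ratio $\kappa$. Suppose a deterministic learner may keep the features of $k<N$ rejected applicants per batch. When the horizon is long and $\kappa,N$ are not exponential in $d$, the minimax one-sided loss is

$$\sqrt{dNT}+\kappa d\sqrt{\frac{NT}{k+\sqrt N}}$$

up to logarithmic factors. The second term disappears at $k=N$. Thus, among learners of its kind, the known guarantee cannot be improved in $d$, $T$ or $\kappa$ when $N=1$, while the optimal power of the batch size in the $\kappa d\sqrt T$ term is $N^{1/4}$.

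## 1 INTRODUCTION

In lending, hiring and content recommendation, a decision controls whether its own outcome is observed. An approved borrower repays or defaults, and a refused one leaves only an application form. A learner must therefore accept some doubtful cases to find out whether its refusals are justified.

Jiang, Jiang and Pacchiano [16] studied this problem for generalized linear models. Their adaptive algorithm is deterministic and allows adversarial features. Apart from a warm start, its one-sided loss is

$$\widetilde O\big(\kappa\,dN\sqrt{T\min(N,d)}\big),\tag{1}$$

where $\kappa$ is the ratio of the largest to the smallest slope of the link. They give no matching lower bound. With private randomness one can do better: for $N=1$, inverse gap weighting gives $\widetilde O(\sqrt{dT})$ [2, 13]. But an institution may be unwilling to decide individual cases by lottery, so we ask how far (1) can be improved without randomness.

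The answer depends on a second property of the algorithms in [16]: a rejected applicant leaves no trace in them. This looks harmless, since an unlabeled applicant contributes nothing to the likelihood. We show that it can cost a factor of $\kappa\sqrt d$. A deterministic learner that forgets its refusals cannot notice that they keep falling where its model is wrong.

- In Section 3, we define learners that keep at most $k$ rejected applicants per batch. All four learners analyzed in [16] have $k=0$.
- In Section 4, we prove a lower bound for every $k<N$. It places no limit on computation or on the storage of accepted data.
- In Section 5, we match it up to logarithmic factors. For $k=0$, the optimal form of (1) is $\kappa dN^{1/4}\sqrt T+\sqrt{dNT}$.
- In Section 6, we attain the $k=0$ rate in polynomial time for the linear link.

## 2 RELATED WORK

Helmbold, Littlestone and Long [15] introduced one-sided feedback as apple tasting and gave randomized learners. Chase and Mehalel [5] showed that binary apple tasting can be done deterministically. Their weights are updated on rejected examples, so their learner relies on the information whose value we measure. In credit scoring, the use of refused applications is called reject inference, and its value for fitting a model has long been questioned [8, 14]. Our algorithm uses them only to direct exploration.

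The algorithm of [16] builds on GLM-UCB [12]. For linear rewards, optimistic algorithms run on batches are known to achieve $\widetilde O(d\sqrt{NT})$ plus a burn-in term [4]. Our upper bound improves on this order by a factor $\min(N^{1/4},\sqrt d)$ in the one-sided problem, still without randomness or rejected data.

The $\Omega(d\sqrt T)$ lower bound for linear bandits [10] uses large action sets. With two actions the known order is $\sqrt{dT}$ [6]. Jin [17] allows action sets to depend on the parameter and the history, as we do, and proves $\Omega(K^{1/4}\sqrt{dT})$ for $K\le d$ actions. This is again $\sqrt{dT}$ at $K=2$. We know of no earlier lower bound for one-sided learning with leading term $\kappa d\sqrt T$. Work on streaming prediction [9] and sketched bandits [22] limits total storage, which is unlimited here.

Our algorithm combines several known tools:

- acceptance rates inversely proportional to the gap [2, 13];
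- exponential weights [21] and derandomization by pessimistic estimators [19];
- covers obtained from perceptron updates [23];
- a bonus proportional to a variance, in the spirit of [18];
- in Section 6, a barrier argument in the style of [3, 7].

## 3 PROBLEM SETUP

In each round $t=1,\dots,T$, the environment presents features $x_1^t,\dots,x_N^t\in\mathbb R^d$. The learner chooses $a_i^t\in\{0,1\}$ and then sees $y_i^t$ whenever $a_i^t=1$. The environment may be tailored to the learner's algorithm. It may choose each batch using the true parameter, all earlier rounds and its own randomness.

We use the assumptions of [16] with the scale parameters normalized.

**Assumption 1 (Model).** Labels satisfy $y=\mu(x^\top\beta^*)+\epsilon$. The known link $\mu$ is continuously differentiable, with $0<\mu'\le1$ on $\mathbb R$ and $\mu'\ge1/\kappa$ on $[-1,1]$. The known cutoff $c$ lies in $\mu([-1,1])$.

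**Assumption 2 (Norms).** All features and $\beta^*$ lie in the Euclidean unit ball.

**Assumption 3 (Noise).** Given the past and the current batch, the noise variables of a round are independent and centered, with $\mathbb E e^{s\epsilon}\le e^{s^2/2}$ for all real $s$.

**Definition 1 (One-Sided Loss [16]).** With $f_i^t=\mu(x_i^{t\top}\beta^*)$,

$$R_T=\sum_{t=1}^T\sum_{i=1}^N|f_i^t-c|\cdot\mathbf 1\big\{a_i^t\ne\mathbf 1\{f_i^t>c\}\big\}.$$

We call an applicant *qualified* if $f_i^t>c$. Each applicant contributes at most 2 to the loss.

**Definition 2 ($k$-Retaining Learner).** The learner holds a record, initially empty. In each round, a deterministic measurable function of the record and the whole batch marks every applicant as *accepted*, *filed* or *dropped*. At most $k$ are filed. Filed and dropped applicants are both rejected. The following are then appended to the record:

- the $N$ marks;
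- the features of the accepted and filed applicants;
- the labels of the accepted applicants.

For example, a bank might keep every loan file forever but archive only $k$ refused applications from each day's batch. The passive, greedy, adaptive and SGD learners of [16] are all $0$-retaining.

We write $\bar k=\max(k,\sqrt N)$ and

$$\mathcal R_k=\sup_{\mu,c}\ \inf_{k\text{-retaining learners}}\ \sup_{\beta^*,\ \text{environments}}\mathbb E R_T .$$

Constants in $O(\cdot)$ are absolute. In our results, a tilde hides powers of $\log(3NT)$.

## 4 FORGETFUL LEARNER HAS SLOW RATE

The environment hides a direction $u$ in the parameter. It draws a random batch made of groups of about $h\approx N/\bar k$ identical applicants. With high probability all of them are slightly below the cutoff. It then computes how the learner would respond.

If the learner would accept $h$ or more applicants, it pays for them. Otherwise some groups would be dropped entirely. The environment then looks for another batch that leaves exactly the same record, but in which a dropped group points along $u$ and is qualified. Concentration of measure shows that such a batch usually exists unless the learner has gathered order $d$ nats of information about $u$. The substitution reveals nothing, because the record is unchanged.

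The argument tolerates other summaries of the rejected data. A *note* is a string of $\lfloor\frac d{100}\min(\bar k,N-k)\rfloor$ bits, computed from the record and the batch along with the marks, and appended to the record.

**Theorem 1 (Lower Bound).** There are absolute constants $d_0,c_0>0$ with the following property. Let $d\ge d_0$, $\kappa\ge1$, $\kappa^2N\le e^{d/100}$, $T\ge\kappa^2d^2$ and $0\le k<N$. There is a link satisfying Assumption 1 such that, with $c=\mu(0)$ and standard Gaussian noise, every $k$-retaining learner suffers

$$\mathbb E R_T\ge c_0\,\kappa d\sqrt{\frac{NT}{\bar k\log(eN)}}$$

for some parameter and environment. For the identity and logistic links, the same conclusion holds with $\kappa$ replaced by 1 in the conditions and the bound. These claims remain true if the learner also writes a note in every round.

The proof is in Appendix A. At $N=1$ and $k=0$, it shows that (1) is optimal up to logarithmic factors.

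## 5 MATCHING ALGORITHM

The algorithm accepts an applicant outright when the information is worth the predicted cost, and drops applicants who are certainly unqualified. From the rest it chooses a shortlist that represents the batch under every plausible parameter. A second selection, running across rounds, decides which shortlisted applicants to accept. Both selections use the following routine.

**Lemma 1 (Thinning).** Fix $p\in(0,1]$ and a finite family of *tests* with weights $\omega_E>0$ of total at most 1. Items arrive one at a time, and each reveals which tests contain it. A deterministic online rule selects a set $S$ such that, after any number $j$ of items,

$$|S|\le7pj,\qquad |E|\le\frac2p\Big(|E\cap S|+\log\frac2{\omega_E}\Big)\quad\text{for every test }E.$$

If $p=1$, it selects every item.

**Parameters.** Set

$$n=NT,\quad \Lambda=\log(3n),\quad \gamma=\sqrt{d/n},\quad \rho=2+\kappa\sqrt{(d+2)\Lambda}.$$

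Let $\mathcal G=\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,4)$, and let $p_\sigma=\gamma/\sigma$ for $\sigma\in\mathcal G$.

- If $k<N$, put $W=\kappa d\sqrt{\bar k/n}$ and $q_\sigma=\max\{p_\sigma,\bar k/(7N)\}$.
- If $k=N$, put $W=N^{-1/2}$ and $q_\sigma=1$.

**Forecasts.** The sums here run over applicants accepted before round $t$. Let $A_t=I+\sum xx^\top$. Let $\beta_t$ minimize $\sum\big(\int_0^{x^\top\beta}\mu-y\,x^\top\beta\big)$ over the unit ball. Fix a $1/(8n)$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(17n)^d$, and define on it

$$\pi_t(\beta)\propto\exp\Big(-\tfrac14\sum\big(y-\mu(x^\top\beta)\big)^2\Big).$$

For a current applicant $x$, define:

- the *width* $w=\rho\|x\|_{A_t^{-1}}$, and the vector $z=\rho A_t^{-1/2}x$ of norm $w$;
- a median $m$ of $\mu(x^\top\beta)$ under $\pi_t$;
- the *forecast* $\hat y$, the point nearest to $m$ within distance $w$ of $\mu(x^\top\beta_t)$;
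- the *gap* $g=c-\hat y$.

> **Algorithm 1: Shortlist and Thin.** In each round:
>
> 1. Accept outright every applicant with $g\le\gamma+w^2/W$.
> 2. Among the others, drop those with $g>2w$.
> 3. Call the rest *undecided*. Give each the level $\sigma\in\mathcal G$ with $\sigma<g\le2\sigma$.
> 4. At each level, run a fresh thinning routine at rate $q_\sigma$ with the batch tests below. Shortlist the selected applicants and drop the others.
> 5. If $k<\sqrt N$, accept the whole shortlist. Otherwise pass each shortlisted applicant to the running thinning routine of its level, which has rate $p_\sigma/q_\sigma$ and is never reset. Accept those it selects and file the others.

**Batch tests at level $\sigma$.** For each $\tau\in\mathcal G$, let $J=\lfloor32W\sigma/\tau^2\rfloor$. Take any sequence of $J$ vectors, each equal to $0$ or to $\pm z_i$ for a current applicant $i$ at this level. Let $\hat e$ be their sum multiplied by $\tau/(8W\sigma)$. The corresponding test is

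$$\{i:\mu(x_i^\top\beta_t+\hat e^\top z_i)-\hat y_i>3\tau/4\},$$

with weight $|\mathcal G|^{-1}(2N+1)^{-J}$.

**Running tests.** For each $(\beta,\tau)\in\mathcal N\times\mathcal G$, the test contains the applicants with $\mu(x^\top\beta)-\hat y>3\tau/8$. Here $\hat y$ is the forecast from the applicant's own round. The weights are uniform.

The threshold $\sqrt N$ has a simple source. A shortlist of size $k$ can overlook about $NW/k$ loss per round, and accepting the entire shortlist costs about $kW$. Accepting an applicant is itself a way to keep its features, and it is affordable up to $k=\sqrt N$.

**Theorem 2 (Guarantee for Algorithm 1).** Suppose Assumptions 1–3 hold and $T\ge\kappa^2d^2N$. Algorithm 1 is $k$-retaining, and

$$\mathbb E R_T=\begin{cases}O\big(\Lambda\sqrt{dNT}+\Lambda^2\kappa d\sqrt{NT/\bar k}\big),&k<N,\\[2pt] O\big(\Lambda\sqrt{dNT}+\Lambda^2\kappa^2d^2\sqrt N\big),&k=N.\end{cases}$$

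**Theorem 3 (Minimax Loss).** Let $d\ge d_0$, $\kappa^2N\le e^{d/100}$ and $T\ge\kappa^2d^2N$. For every $0\le k<N$,

$$\mathcal R_k=\widetilde\Theta\left(\sqrt{dNT}+\kappa d\sqrt{\frac{NT}{k+\sqrt N}}\right).$$

If also $T\ge\kappa^4d^3$, then $\mathcal R_N=\widetilde\Theta(\sqrt{dNT})$.

The proofs are in Appendix B.

*Remark.* Up to logarithmic factors, filing $\sqrt N$ applicants per batch is no better than filing none. Beyond that, the second term falls as $k^{-1/2}$, and it stops dominating when $\bar k$ reaches $\kappa^2d$. If $N\ll\kappa^2d$, there is a jump at the last step: $\mathcal R_{N-1}$ has order $\kappa d\sqrt T$, whereas $\mathcal R_N$ has order $\sqrt{dNT}$.

## 6 POLYNOMIAL TIME FOR THE LINEAR LINK

Algorithm 1 enumerates exponentially many tests. For the identity link, forecast errors are linear in the features, so one matrix can replace all the batch tests of a level. Ridge regression can also replace the median forecast.

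**Proposition 1.** Let $\mu(z)=z$ and $T\ge d^2N$. There is a $0$-retaining learner that uses $\mathrm{poly}(d,N,\Lambda)$ arithmetic operations per round and satisfies

$$\mathbb E R_T=O\big(\Lambda\sqrt{dNT}+\Lambda^2dN^{1/4}\sqrt T\big).$$

The learner and its analysis are in Appendix C.

## 7 DISCUSSION

For $N=1$, any polynomial improvement on (1) under its assumptions requires either randomization or information about rejected applicants. Batches soften this limitation, because the learner can compare applicants before dropping them. Theorem 3 measures both effects.

The lower bound uses an environment that knows the parameter and sees past labels. It makes no claim about i.i.d. features. The link that forces the factor $\kappa$ depends on the horizon. So $\kappa$ is necessary in a guarantee that is uniform over links, as (1) is, but it can be avoidable for a particular link. The logistic link is such a case in bandits [11].

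We leave open the exact logarithmic factors, shorter horizons, and efficient algorithms for general $k$ and $\mu$.

## Appendix A. Proof for Section 4

Put $D=d-1$, and take $d_0$ large enough for the numerical inequalities below. We use two standard facts.

- **Concentration** [20, Proposition 2.1.1]. If two subsets of a $D$-dimensional binary cube are at Hamming distance at least $r$, the product of their densities is at most $e^{-r^2/D}$.
- **Fano's inequality.** Suppose an event concerning $(u,Y)$ has probability at most $\theta<1$ under the product of the marginals. Then its true probability is at most $(I(u;Y)+\log2)/\log(1/\theta)$.

### A.1 Construction

Set

$$h=\max\Big\{1,\Big\lfloor\frac N{4\bar k}\Big\rfloor\Big\}\ge\frac N{8\bar k},\qquad \Delta=\frac{\kappa D}{200\sqrt{hT\log(eN)}}\le\frac1{200}.$$

Take $\mu(0)=0$ and $\mu'(z)=\max\{1/\kappa,\,1-|z|/\Delta\}$. The proof uses only the properties

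$$0<\mu'\le1,\qquad \mu'\le1/\kappa\ \text{ on }[-3\Delta,-\Delta],\qquad|\mu(\pm\Delta)-\mu(0)|\ge\Delta/5.\tag{2}$$

The identity and logistic links satisfy (2) with $\kappa=1$, so they are covered too.

Let $\Omega=\{\pm D^{-1/2}\}^D$. For $u,v\in\Omega$, define

$$\beta_u=(1,u)/\sqrt2,\qquad x(v)=\sqrt2\,\Delta\,(-2,6v).$$

Both lie in the unit ball, and $x(v)^\top\beta_u=-2\Delta+6\Delta\,u^\top v$.

Call $v$ *typical* if $|u^\top v|\le1/6$, and *aligned* if $u^\top v\ge1/2$. By (2), accepting a typical applicant or rejecting an aligned one costs at least $\Delta/5$.

Partition the $N$ positions into $\nu=\lfloor N/h\rfloor$ groups, each of size at least $h$. A tuple $\xi\in\Omega^\nu$ specifies the batch in which every member of group $j$ has features $x(\xi_j)$.

Fix the learner's record. We use the following terms.

- The *response* to $\xi$ consists of the marks and the note. It is *quiet* if fewer than $h$ applicants are accepted.
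- A group is *hidden* if all its members are dropped.
- The *view* of $\xi$ consists of the response and the vectors $\xi_j$ of the groups that are not hidden.
- For a view $o$, let $B(o)$ be the set of $u\in\Omega$ such that no tuple with view $o$ has a hidden group aligned with $u$. The view is *exposed* if $B(o)$ has density at most $e^{-D/25}$.

**Lemma 2 (Planting).** For every record and uniform $\xi\in\Omega^\nu$, the probability that the response is quiet and the view is not exposed is at most $1/9$.

*Proof.* We first count the quiet responses with exactly $F$ hidden groups.

If $h=1$, the groups are singletons and nobody is accepted. Thus $F\ge N-k\ge1$. The hidden set determines the marks, so there are at most $N^F$ choices.

If $h\ge2$, then $h\le N/(4\bar k)\le\bar k/4$ and $\nu\ge\lfloor4\bar k\rfloor\ge3\bar k$. At most $h+k\le5\bar k/4$ applicants are not dropped, so $F\ge7\bar k/4$. The marks are therefore specified by at most $F$ pairs of a position and a mark. This gives at most $(2N+1)^F$ choices.

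In both cases $F\ge\min(\bar k,N-k)$, so there are at most $2^{dF/100}$ notes. The number of responses is thus at most $b^F$, where $b=3N\,2^{d/100}$.

Put $\alpha=1/(10b)$. The tuples with a given view form a subset of $\Omega^F$, indexed by the hidden groups. Call the view *thin* if every coordinate projection of this subset has density below $\alpha$. In that case the subset has density at most $\alpha^F$. Average over the vectors of the groups that are not hidden, and sum over responses. This gives

$$\mathbb P(\text{quiet and thin})\le\sum_{F\ge1}(b\alpha)^F=\frac19.$$

If a view $o$ is not thin, some projection has density at least $\alpha$. Alignment means Hamming distance at most $D/4$, so $B(o)$ is at distance more than $D/4$ from this projection. By concentration, the density of $B(o)$ is at most

$$e^{-D/16}/\alpha\le30\,e^{d/100}\,2^{d/100}\,e^{-D/16}\le e^{-D/25}.$$

Hence $o$ is exposed. ∎

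### A.2 Proof of Theorem 1

Draw $u$ uniformly from $\Omega$ and set $\beta^*=\beta_u$. In round $t$, the environment draws a fresh uniform $\xi^t$ and computes its view $o_t$ under the current record.

If $u\notin B(o_t)$, it presents the lexicographically first tuple that has view $o_t$ and an aligned hidden group. We say that it *plants*. This costs the learner at least $h\Delta/5$. If $u\in B(o_t)$, it presents $\xi^t$.

In either case the record grows exactly as if $\xi^t$ had been presented. Let $Y$ consist of $\xi^1,\dots,\xi^T$ and all observed labels. Every record, view and set $B(o_t)$ is a function of $Y$.

Let $M$ be the total number of acceptances. Let $Z$ count the positions in $\xi^1,\dots,\xi^T$ whose vectors are not typical. For a uniform $v$, Hoeffding's inequality gives

$$\mathbb P\big(D(u^\top v)^2>s\big)\le2e^{-s/2}.\tag{3}$$

In particular, $\mathbb EZ\le2NTe^{-D/72}\le T/40$.

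**Case 1: $\mathbb EM>hT/8$.** At least $M-Z$ accepted applicants are typical. Hence

$$\mathbb ER_T\ge\frac\Delta5\,\mathbb E(M-Z)\ge\frac{\Delta hT}{50}.$$

**Case 2: $\mathbb EM\le hT/8$.** Integrating (3) gives $\mathbb E\big(D(u^\top v)^2-2\log N\big)_+\le4/N$. Summing this excess over all $NT$ positions,

$$\mathbb E\sum_{\text{accepted}}D(u^\top v)^2\le2\log N\cdot\mathbb EM+4T\le4hT\log(eN).$$

Compare the law of $Y$ given $u$ with the reference law in which the $\xi^t$ are still uniform and every label is Gaussian with mean $\mu(-2\Delta)$ and variance 1. By (2), the two means differ by at most $6\Delta|u^\top v|/\kappa$ for typical $v$, and by at most $6\Delta$ for every $v$.

Mutual information is at most the average divergence from any fixed reference law. The chain rule therefore gives

$$\begin{aligned}I(u;Y)&\le18\Delta^2\Big(\frac{4hT\log(eN)}{\kappa^2D}+2NTe^{-D/72}\Big)\\&\le0.0018\,D+0.0009\,D^2\kappa^2Ne^{-D/72}\le0.002\,D.\end{aligned}$$

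Fix a round $t$ and consider the event that $o_t$ is exposed and $u\in B(o_t)$. Under the product of the marginals it has probability at most $e^{-D/25}$. By Fano's inequality, its true probability is at most $(0.002D+\log2)/(0.04D)\le1/8$.

The expected number of rounds that are not quiet is at most $\mathbb EM/h\le T/8$. Together with Lemma 2, this shows that the expected number of planting rounds is at least

$$T\Big(1-\frac18-\frac19-\frac18\Big)\ge\frac T2.$$

Hence $\mathbb ER_T\ge\Delta hT/10$.

In both cases, some fixed $u$ gives expected loss at least

$$\frac{\Delta hT}{50}=\frac{\kappa D}{10^4}\sqrt{\frac{hT}{\log(eN)}}.$$

Since $h\ge N/(8\bar k)$, the theorem follows. ∎

## Appendix B. Proof for Algorithm 1

*Proof of Lemma 1.* After $j$ items, define

$$\Phi=\sum_E\omega_E\exp\Big(\frac p2|E|-|E\cap S|\Big)+\exp(|S|-2pj).$$

Initially $\Phi\le2$. Suppose the next item were selected with probability $p$. In expectation, the term of a test containing it would be multiplied by $e^{p/2}(1-p+p/e)\le1$. The last term would be multiplied by $e^{-2p}(1-p+pe)\le1$. The other terms would not change.

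The rule selects the item exactly when doing so does not increase $\Phi$. If selecting would increase $\Phi$, then $p<1$ and skipping decreases it. So $\Phi\le2$ throughout, and every item is selected when $p=1$.

Each term of $\Phi$ is at most 2. This gives the inequality for the tests, and also $|S|\le2pj+\log2$. If $|S|\ge1$, the latter implies $|S|\le2pj/(1-\log2)\le7pj$. ∎

For an applicant $x$, write $f=\mu(x^\top\beta^*)$. With sums over the applicants accepted in round $t$, let

$$\lambda_t=\sum\|x\|_{A_t^{-1}}^2,\qquad V_t=\sum(m-f)^2.$$

Put $\Xi=\sum_t\big(\min(1,\lambda_t)+\min(1,V_t)\big)$.

**Lemma 3 (Estimation).** With probability at least $1-1/n$, we have $\|\beta_t-\beta^*\|_{A_t}\le\rho$ for all $t$. Moreover, $\mathbb E\,\Xi=O(d\Lambda)$.

*Proof.* Let $\zeta_t=\sum\epsilon x$, summed over acceptances before round $t$. The self-normalized inequality [1, Theorem 1] states that, with probability at least $1-1/n$,

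$$\|\zeta_t\|_{A_t^{-1}}^2\le\log\det A_t+2\log n\quad\text{for all }t.\tag{4}$$

The right side is at most $(d+2)\Lambda$.

Put $e_t=\beta_t-\beta^*$. First-order optimality gives $\sum(\mu(x^\top\beta_t)-y)\,x^\top e_t\le0$. Hence $\kappa^{-1}\sum(x^\top e_t)^2\le\zeta_t^\top e_t$, and

$$\|e_t\|_{A_t}^2\le4+\kappa\|\zeta_t\|_{A_t^{-1}}\|e_t\|_{A_t}.$$

This proves the first claim.

Since $\det A_{t+1}\ge(1+\lambda_t)\det A_t$, we have $\sum_t\min(1,\lambda_t)\le2d\Lambda$.

It remains to control $V_t$. Let $G_t(\beta)=\sum(\mu(x^\top\beta)-f)^2$, summed over the acceptances of round $t$. Define

$$L_t=\frac1{|\mathcal N|}\sum_{\beta\in\mathcal N}\exp\Big(-\frac14\sum\big[(y-\mu(x^\top\beta))^2-(y-f)^2\big]\Big),$$

where the inner sum covers acceptances through round $t$. Condition on the past and the current batch, which together fix the decisions. Assumption 3 and Jensen's inequality give

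$$\mathbb E\log\frac{L_t}{L_{t-1}}\le\log\mathbb E_{\pi_t}e^{-G_t/8}\le-\frac1{10}\,\mathbb E_{\pi_t}\min(1,G_t).$$

We have $L_0=1$. Keeping only the net point nearest to $\beta^*$ gives $\mathbb E\log L_T\ge-\log|\mathcal N|-1$. Therefore $\mathbb E\sum_t\mathbb E_{\pi_t}\min(1,G_t)=O(d\Lambda)$.

Finally, we claim that $\min(1,V_t)\le4\,\mathbb E_{\pi_t}\min(1,G_t)$. This is immediate if $\pi_t(G_t>1)\ge1/4$. Otherwise, fix an accepted applicant. The set where $|\mu(x^\top\beta)-f|\ge|m-f|$ has $\pi_t$-mass at least $1/2$, so its intersection with $\{G_t\le1\}$ has mass at least $1/4$. Summing over the accepted applicants gives $V_t\le4\,\mathbb E_{\pi_t}[G_t\mathbf 1\{G_t\le1\}]$. ∎

*Proof of Theorem 2.*

**The learner is $k$-retaining.** Nothing is filed when $k<\sqrt N$, and the limit is vacuous when $k=N$. Otherwise, filing occurs only at levels where $q_\sigma>p_\sigma$. There $q_\sigma=k/(7N)$, so by Lemma 1 these levels shortlist at most $k$ applicants per round in total.

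Forecasts and widths use only accepted data. The running routines see only shortlisted applicants. These are exactly the filed applicants and the accepted ones that fail the condition in Step 1. So all of the algorithm's state can be recomputed from the record.

**Preliminary bounds.** We work on the event of Lemma 3. Its complement adds at most 2 to the expected loss.

Write $\delta=f-\hat y$. Both $f$ and $\hat y$ lie within $w$ of $\mu(x^\top\beta_t)$, so

$$|\delta|\le2w\quad\text{and}\quad|\delta|\le|m-f|.$$

An applicant dropped in Step 2 has $f=c-g+\delta<c$ and causes no loss.

An undecided applicant has $w^2/W<g\le2w$. Hence $w<2W$ and $g,|\delta|<4W$. The assumption on $T$ gives $NW^2\le1$, so $\gamma<g<4$ and the level is well defined. At level $\sigma$ we also have $w^2<2W\sigma$.

Let $Q$ be the sum of $\delta^2$ over all accepted undecided applicants. Round $t$ contributes at most $\min(V_t,16NW^2)$ to it, so $Q\le16\,\Xi$.

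**Loss from acceptances.** An accepted applicant costs

$$(g-\delta)_+\le g_++\gamma+\delta^2/\gamma.$$

At most $\Xi$ rounds have $\lambda_t>1$ or $V_t>1$. Outright acceptances in these rounds cost at most $2N\Xi$. In the other rounds they cost at most $2\gamma n+\rho^2\Xi/W+\Xi/\gamma$ in total.

Accepted undecided applicants cost at most $\gamma n+Q/\gamma$ plus the sum of their gaps. Let $n_\sigma$ be the total number of applicants at level $\sigma$.

- If $k\ge\sqrt N$, two applications of Lemma 1 show that at most $49p_\sigma n_\sigma$ of them are accepted. Over all levels, the gaps sum to at most $98\gamma n$.
- If $k<\sqrt N$, the levels with $q_\sigma=p_\sigma$ contribute at most $14\gamma n$. The other levels accept at most $\sqrt N$ applicants per round. They contribute at most $4WT\sqrt N=4nW/\bar k$.

**Loss from rejections.** For $\sigma\le\tau$ in $\mathcal G$, count applicants at level $\sigma$ over the whole run:

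- $U_{\sigma\tau}$ counts those with $\delta>\tau$;
- $K_{\sigma\tau}$ counts the shortlisted ones with $\delta>\tau/2$;
- $S_{\sigma\tau}$ counts the accepted ones with $\delta>\tau/4$.

A rejected applicant at level $\sigma$ costs $(\delta-g)_+$. If this is positive, then $\tau<\delta\le2\tau$ for some $\tau\ge\sigma$ in $\mathcal G$. So rejections cost at most $\sum_{\sigma\le\tau}2\tau U_{\sigma\tau}$.

We first compare $U$ with $K$. Fix a round and a pair $\sigma\le\tau$. Put $e=A_t^{1/2}(\beta^*-\beta_t)/\rho$, so that $\|e\|\le1$ and $x_i^\top\beta^*=x_i^\top\beta_t+e^\top z_i$.

Start from $\hat e=0$. While some applicant at level $\sigma$ has $|(e-\hat e)^\top z_i|>\tau/4$, add $\pm\tau z_i/(8W\sigma)$ to $\hat e$, using the sign of that inner product. Because $\|z_i\|^2\le2W\sigma$, each step lowers $\|e-\hat e\|^2$ by at least $\tau^2/(32W\sigma)$. So the process stops within $J$ steps. Since $\mu$ is 1-Lipschitz, the batch test $E$ of the final $\hat e$ satisfies

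$$\{i:\delta_i>\tau\}\subseteq E\subseteq\{i:\delta_i>\tau/2\}.$$

If the set on the left is nonempty, then $\tau^2<4w_i^2<8W\sigma$ for some $i$. In that case $\log(2/\omega_E)=O(\Lambda W\sigma/\tau^2)$. Applying Lemma 1 and summing over rounds gives

$$U_{\sigma\tau}\le\frac2{q_\sigma}\Big(K_{\sigma\tau}+\mathbf 1\{k<N\}\,O\big(\Lambda TW\sigma/\tau^2\big)\Big).\tag{5}$$

For $k=N$, (5) holds because every undecided applicant is shortlisted.

Next we compare $K$ with $S$. The net point $\beta$ nearest to $\beta^*$ is within $1/(8n)\le\tau/8$ of it. So the running test $(\beta,\tau)$ contains every shortlisted applicant with $\delta>\tau/2$, and only ones with $\delta>\tau/4$. By Lemma 1,

$$K_{\sigma\tau}\le\frac{2q_\sigma}{p_\sigma}\big(S_{\sigma\tau}+O(d\Lambda)\big).\tag{6}$$

For $k<\sqrt N$, (6) holds because the whole shortlist is accepted.

Combining (5) and (6),

$$2\tau U_{\sigma\tau}\le\frac{8\sigma\tau}\gamma\big(S_{\sigma\tau}+O(d\Lambda)\big)+\mathbf 1\{k<N\}\,O\Big(\frac{\Lambda nW}{\bar k}\cdot\frac\sigma\tau\Big).$$

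An accepted applicant is counted in $S_{\sigma\tau}$ only for its own level $\sigma$ and for $\sigma\le\tau<4\delta$. Summing a geometric series gives $\sum\sigma\tau S_{\sigma\tau}=O(Q)$. Also $\sum\sigma\tau=O(1)$ and $\sum_{\sigma\le\tau}\sigma/\tau\le2|\mathcal G|=O(\Lambda)$.

**Conclusion.** Add the two losses, and use $\mathbb E\,\Xi=O(d\Lambda)$ and $\rho^2=O(\kappa^2d\Lambda)$. This gives

$$\mathbb ER_T=O\Big(\gamma n+\frac{d\Lambda}\gamma+Nd\Lambda+\frac{\kappa^2d^2\Lambda^2}W+\mathbf 1\{k<N\}\frac{\Lambda^2nW}{\bar k}\Big).\tag{7}$$

Since $T\ge dN$, we have $Nd\le\sqrt{dn}$. Substituting $\gamma$ and $W$ completes the proof. ∎

*Proof of Theorem 3.* By Theorems 1 and 2, it remains to show the standard bound $\mathcal R_k=\Omega(\sqrt{dn})$ for every $k$.

Take the identity link, $c=0$ and standard Gaussian noise. Draw $\beta^*$ uniformly from $\{\pm\gamma\}^d$, which lies in the unit ball because $n\ge d^2$. Present each basis vector $\lfloor n/d\rfloor$ times, and fill the other positions with zero.

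Flipping one coordinate of $\beta^*$ changes the law of all labels by Kullback–Leibler divergence at most $2\gamma^2n/d=2$. By the Bretagnolle–Huber inequality, each decision on a basis vector is wrong with probability at least $e^{-2}/4$. There are at least $n/2$ such decisions, and each error costs $\gamma$. ∎

## Appendix C. Proof for Section 6

*Proof of Proposition 1.* Run Algorithm 1 with $\kappa=1$ and $k=0$, with two changes.

**Ridge forecasts.** Use $\beta_t=A_t^{-1}\sum yx$ and $m=\hat y=x^\top\beta_t$. Then $e_t=\beta_t-\beta^*=A_t^{-1}(\zeta_t-\beta^*)$, so (4) again gives $\|e_t\|_{A_t}\le\rho$.

Let $P=A_t^{-1/2}(A_{t+1}-A_t)A_t^{-1/2}$. It is positive semidefinite with trace $\lambda_t$, so

$$(I+P)^{-1}\preceq I-\frac P{1+\lambda_t},\qquad\operatorname{tr}\big(P(I+P)^{-1}\big)\le\log\det(I+P).$$

We have $A_{t+1}e_{t+1}=A_te_t+\zeta_{t+1}-\zeta_t$, and the noise variances are at most 1. Conditionally on the past and the batch, it follows that

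$$\mathbb E\|e_{t+1}\|_{A_{t+1}}^2\le\|e_t\|_{A_t}^2-\frac{V_t}{1+\lambda_t}+\log\frac{\det A_{t+1}}{\det A_t}.$$

Hence $\mathbb E\sum_tV_t/(1+\lambda_t)\le1+d\Lambda$. Since $\min(1,V_t)\le2V_t/(1+\lambda_t)+\min(1,\lambda_t)$, both conclusions of Lemma 3 still hold.

**Matrix shortlisting.** Replace Step 4 at level $\sigma$ as follows. Put $v_i=z_i/\sqrt{2W\sigma}$, so that $\|v_i\|\le1$. Start each round with $H=I$ and process the applicants in order.

- If $v_i^\top H^{-1}v_i\ge7$, shortlist $i$ and add $v_iv_i^\top$ to $H$.
- Otherwise drop $i$ and subtract $(q_\sigma/14)\,v_iv_i^\top$ from $H$.

At a subtraction, $(q_\sigma/14)\,v_i^\top H^{-1}v_i<1/2$, so $H$ stays positive definite.

The potential $\operatorname{tr}(H-I)-\log\det H$ is nonnegative and starts at zero. Shortlisting changes it by at most $1-\log8<-1$. Dropping raises it by at most $-\log(1-q_\sigma/2)\le q_\sigma$. So at most a $q_\sigma$ fraction of the level is shortlisted, and the earlier bound on the loss from acceptances applies.

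For rejections, note that $\delta_i=e^\top z_i$, where $e=A_t^{1/2}(\beta^*-\beta_t)/\rho$ has norm at most 1. The inequality $e^\top He\ge0$ gives

$$\sum_{\text{dropped}}\delta_i^2\le\frac{14}{q_\sigma}\Big(2W\sigma+\sum_{\text{shortlisted}}\delta_i^2\Big).$$

Each dropped applicant costs at most $(\delta_i-\sigma)_+\le\delta_i^2/(4\sigma)$. We have $q_\sigma\ge1/(7\sqrt N)$ and $\sigma q_\sigma\ge\gamma$. Thus one level in one round costs at most

$$49\,W\sqrt N+\frac4\gamma\sum_{\text{shortlisted}}\delta_i^2 .$$

Every shortlisted applicant is accepted, so the total loss from rejections is $O(\Lambda WT\sqrt N+Q/\gamma)$. This gives (7) with $\kappa=1$ and $\bar k=\sqrt N$, which is the stated bound.

Between rounds the learner needs only $A_t$ and $\sum yx$. Each round uses $O(N+\Lambda)$ operations on $d\times d$ matrices. ∎
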